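\documentclass{report}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[chapter]
\newtheorem{rem}{Remark}[chapter]
\newcommand{\R}{\mathbb{R}}
\newcommand{\OBS}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Identifiability of Nonlinear ODE Models with Time-Varying Parameters
from Several Experiments: a Finite Test for Analytic Models and Bounds on
the Number of Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
A time-varying parameter that cannot be recovered from one trajectory of an
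ODE model may become recoverable when it acts on several. We extend
Martinelli's identifiability criterion to experiments that share the unknown
parameters but have their own known inputs and their own unknown initial
states. Consider any real-analytic model with $n$ states, $\ell$ constant
parameters and $m\ge1$ time-varying parameters. We prove that whatever is
locally identifiable, along generic trajectories, from some number of
experiments is already so from $\ell+m(n+1)$ experiments. This bound is
attained whenever $n\ge\max(1,m-1)$, and it is within $m$ of the optimum for
every $n\ge1$. A finite procedure, based on derivatives and ranks, returns
the least number of experiments for each parameter or shows that no number
suffices. More than $m+1$ experiments can be needed only if copies of the
model have a joint first integral that depends on their states. For rational
models, one further experiment settles the global identifiability of the
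parameters. We also prove that $2m+1$ random inputs almost surely separate all
pairs of initial states and analytic parameters, generic or not, that some
analytic input separates near the initial time. The number $2m+1$ is optimal
for analytic inputs. Finally, the HIV, Covid-19 and genetic toggle switch
models that Martinelli found unidentifiable become locally identifiable with
two experiments.
\end{abstract}

\chapter*{Highlights}
\begin{enumerate}
\item A finite test for generic local identifiability of analytic models from
an unrestricted number of experiments.
\item The bound $\ell+m(n+1)$ on the number of experiments, with polynomial
models that attain it when $n\ge\max(1,m-1)$.
\item A first integral as the only obstruction to the smaller bound $m+1$.
\item Global results for rational models and for randomly chosen inputs.
\item Local identifiability of three biological models from two experiments,
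without new sensors.
\end{enumerate}

\chapter{Introduction}

Many ODE models contain coefficients that are unknown functions of time, such
as a transmission rate or the efficacy of a drug. Before estimating them, one
needs to know whether the inputs and outputs determine them.

Martinelli \cite{Ma22,Ma23}, building on his work on unknown input
observability \cite{IF22}, gave a general criterion for this question.
Theorems 4.2 and 4.3 of \cite{Ma22} describe infinitesimal symmetries of the
time-varying parameters, and a parameter is declared identifiable when no
symmetry changes it. The data are the responses of the system to all known
inputs \emph{from one initial state} \cite[Section 5.1]{Ma22}. This leaves two
questions open.

\begin{itemize}
\item \emph{Is a negative answer final?} The same parameters often act on
several copies of a system, for instance on cell cultures exposed to the same
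inducer. The copies start from different unknown states, and a symmetry of one
copy need not be a symmetry of the others.
\item \emph{How many experiments does a positive answer require?} For
$\dot x=qu+w(t)$, $y=x$, the responses to all inputs $u$ determine $q$ and $w$.
One response does not, since the pair $(q+1,\,w-u)$ reproduces it.
\end{itemize}

A given number of experiments can be studied by replicating the model, and
this is implemented in software that accepts unknown inputs \cite{MV20}.
Replication alone does not tell us when to stop. The closest result is due to
Ovchinnikov, Pillay, Pogudin and Scanlon
\cite[Theorem 3.1 and Corollary 3.2]{OPPS}. For rational models with $\ell$
\emph{constant} parameters, they give a stopping rule and show that $\ell$
experiments suffice locally and $\ell+1$ globally. Their proof counts the
remaining degrees of freedom of the parameters. With a time-varying parameter
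this count starts at infinity. For rational models, general facts of model
theory \cite{Pi96} still imply that some finite number suffices, but we know
of no earlier bound.

Results on the choice of inputs are likewise available for finitely many
unknown constants. Sussmann \cite{Su79} proved that one generic input
separates all distinguishable states of an analytic system. Sontag
\cite{So02} proved that $2r+1$ generic measurements suffice for $r$
parameters. Boull\'e et al.\ \cite{BHOT} recently obtained a zero--one law for
recovering the coefficients of a dictionary from one random input. Sontag and
Wang \cite{SW08} constructed smooth inputs that are universal for all analytic
systems at once. These exploit a gap in regularity between the input and the
system. We assume no such gap between the inputs and the parameters.

This paper makes four contributions. All of them concern real-analytic models
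with $m\ge1$ time-varying parameters.

\begin{enumerate}
\item A finite criterion for generic local identifiability from arbitrarily
many experiments. It rests on the bound $\ell+m(n+1)$, which is attained when
$n\ge\max(1,m-1)$ (Theorem \ref{ThMain}, the main result).
\item A proof that $m+1$ experiments suffice unless the replicated model has a
state-dependent first integral (Theorem \ref{ThStructure}). The same theorem
and Proposition \ref{PropAffine} show that, for analytic models, the generic
local problem of \cite{Ma22} is a special case of ours.
\item Two global results. For rational models, at most one further experiment
is needed (Theorem \ref{ThRational}). For analytic parameters and inputs,
indistinguishability under all inputs is almost surely equivalent, near the
initial time, to indistinguishability under $2m+1$ random inputs
(Theorem \ref{ThUniversal}).
\item A proof that two experiments make the three biological models of
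\cite{Ma22} locally identifiable (Proposition \ref{PropApplications}).
\end{enumerate}

Several tools are borrowed. The analysis of a fixed number of experiments uses
the structure algorithm \cite{Si69,DGM89} and derivative arrays \cite{KM06}.
We include its proof and claim no novelty for the method. The two integers in
our stopping rule are the coefficients of a Kolchin dimension polynomial
\cite{Ko73}. The idea of permuting the experiments, and the passage from local
to global identifiability with one more experiment, come from \cite{OPPS}. The
proof of Theorem \ref{ThUniversal} develops the dimension counts of
\cite{Su79,So02}.

Chapter \ref{ChDefinitions} gives the definitions and a case study. Chapter
\ref{ChFixed} treats a given number of experiments, and Chapter \ref{ChMain}
an unrestricted number. Chapter \ref{ChGlobal} contains the global results,
Chapter \ref{ChApplications} the applications and Chapter \ref{ChConclusion}
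the conclusion. The general results are proved in the appendices.

\chapter{Definitions and basic operations}\label{ChDefinitions}

\section{The model and its replicas}

We consider the model
\begin{equation}\label{EqModel}
\dot x=f(t,x,q,u,w),\qquad \dot q=g(t,q,w),\qquad y=h(t,x,q,u,w),
\end{equation}
where:
\begin{itemize}
\item $x\in\R^n$ is the state of an experiment, with unknown initial value;
\item $u\in\R^{m_u}$ is its known input, possibly absent, and $y$ is its output;
\item $w\in\R^m$, $m\ge1$, collects the unknown time-varying parameters;
\item $q\in\R^\ell$ collects the other unknowns common to all experiments.
\end{itemize}
Constant parameters correspond to $g=0$. A general $g$ is useful in Section
\ref{SecComparison}. The maps $f,g,h$ are real-analytic on a product of open
intervals. The signals $u$ and $w$ are smooth, meaning $C^\infty$.

The \emph{replica} $\Sigma_N$ consists of $N$ copies of \eqref{EqModel} with
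the same $q$ and the same $w(t)$. A superscript $[e]$ marks the quantities of
experiment $e$. We write $\Sigma_N$ as
\[
\dot z=F(t,z,\mathbf u,w),\qquad \mathbf y=H(t,z,\mathbf u,w),\qquad
z=(q,x^{[1]},\dots,x^{[N]})\in\R^\nu,\quad \nu=\ell+Nn .
\]

\section{The identifiability problem}

Two trajectories of $\Sigma_N$ are \emph{indistinguishable} near $t_0$ if they
have the same $\mathbf u$ and the same $\mathbf y$ there. The \emph{$k$-jet}
of a trajectory at $t_0$ consists of $t_0$, $z(t_0)$, and the derivatives of
$\mathbf u$ and $w$ at $t_0$ of orders $0,\dots,k$. A property holds
\emph{along generic trajectories} if, for some $k$, it holds near $t_0$
whenever the $k$-jet at $t_0$ lies in a certain dense open set.

\begin{definition}
An analytic function $\theta(t,z,w)$ is \emph{locally identifiable from $N$
experiments} if, for some $k$, the following holds along generic trajectories
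of $\Sigma_N$. Every indistinguishable trajectory with a sufficiently close
$k$-jet at $t_0$ gives the same values of $\theta$ near $t_0$.
\end{definition}

\begin{definition}
An \emph{infinitesimal symmetry} along a trajectory is a smooth solution
$(\delta z,\delta w)$ of
\[
\tfrac{d}{dt}\delta z=F_z\,\delta z+F_w\,\delta w,\qquad
H_z\,\delta z+H_w\,\delta w=0 .
\]
We write $\delta\theta=\theta_z\,\delta z+\theta_w\,\delta w$.
\end{definition}

Given $\theta(t,x^{[1]},q,w)$, our problem is to decide whether it is locally
identifiable from some number of experiments, and to find the least such
number.

\section{Algebraic operations}

We regard $t$, $q$, $w^{(j)}$, $x^{[e]}$ and $u^{[e](j)}$, for $j\ge0$ and
$e\ge1$, as independent variables. Let $K$ be the fraction field of the ring
of analytic functions of finitely many of them. Spans and ranks are taken over
$K$ unless a point is specified. The total time derivative is
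\[
D=\partial_t+g\cdot\partial_q+\sum_e f^{[e]}\cdot\partial_{x^{[e]}}
+\sum_j w^{(j+1)}\cdot\partial_{w^{(j)}}
+\sum_{e,j}u^{[e](j+1)}\cdot\partial_{u^{[e](j)}} .
\]
The symbol $\nabla$ denotes the differential with respect to the unknowns
$q$, $x^{[e]}$ and $w^{(j)}$. Thus $\nabla t=0$ and $\nabla u^{[e](j)}=0$. The
operator $D$ acts on covectors by $D(a\nabla b)=(Da)\nabla b+a\nabla Db$.
Partial derivatives act on the coefficients of a covector in the basis of the
coordinate differentials. We set
\[
\Omega_N^k=\spn\{\nabla q,\ \nabla x^{[e]},\ \nabla w^{(j)}:\ e\le N,\ j\le k\},
\qquad
\OBS_N^k=\spn\{\nabla D^jh^{[e]}:\ e\le N,\ j\le k\},
\]
where a vector stands for the list of its components. The unions over $k$ are
denoted by $\Omega_N$ and $\OBS_N$. In particular,
$\Omega_N^{-1}=\spn\{\nabla z\}$, and $\Omega_0$ is spanned by the
differentials of the shared unknowns.

\section{The case study}

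We follow two elementary scenarios. The first is a tank with $m+1$ inflows of
known rates. One inflow has an unknown constant concentration, and the others
have unknown time-varying concentrations:
\begin{equation}\label{EqCase1}
\dot x=qu_0+w_1u_1+\dots+w_mu_m,\qquad \dot q=0,\qquad y=x .
\end{equation}
The second is a signal recorded with a drift that depends on the experiment:
\begin{equation}\label{EqCase2}
\dot x=0,\qquad y=w+xt+x^3t^2 .
\end{equation}

\chapter{Identifiability analysis for a given number of experiments}
\label{ChFixed}

\section{Rank condition and indistinguishable trajectories}

Let $J_N^k$ be the Jacobian of $(H,DH,\dots,D^kH)$ with respect to
$(z,w,\dots,w^{(k)})$, and put $J_N=J_N^\nu$. Let $r$ be the rank of $J_N$.
Let $r'$ be its rank after deleting the columns of $z$, and $r''$ its rank
after deleting those of $z$ and of $w=w^{(0)}$. Define
\begin{equation}\label{EqSD}
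s_N=\nu-r+r',\qquad d_N=m-r'+r'' .
\end{equation}
A $(\nu+1)$-jet is \emph{regular} if, for $k=\nu$ and $k=\nu+1$, the matrix
$J_N^k$ and the two submatrices obtained by these deletions have their generic
ranks at that jet. Regular jets form a dense open set.

\begin{theorem}\label{ThFixed}
Fix $N\ge1$.
\begin{enumerate}
\item[(a)] Consider a trajectory of $\Sigma_N$ with a regular jet at $t_0$.
There are $s_N$ components $\zeta$ of $z$, $d_N$ components $v$ of $w$, and
smooth maps $Z,W$ with the following property. Choose any $\zeta(t_0)$ and any
smooth $v(t)$ such that $(\zeta(t_0),v(t_0))$ is close to its true value. Then
\begin{equation}\label{EqFinite}
z'=Z(t,\zeta),\qquad w'=W(t,\zeta,v),\qquad
\dot\zeta=F^{\zeta}(t,z',\mathbf u,w')
\end{equation}
defines an indistinguishable trajectory near $t_0$. Here $F^\zeta$ denotes the
components of $F$ that correspond to $\zeta$. Every indistinguishable
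trajectory with a sufficiently close $\nu$-jet arises from exactly one such
choice.
\item[(b)] For an analytic $\theta(t,z,w)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\theta$ is locally identifiable from $N$ experiments;
\item[(ii)] $\nabla\theta\in\OBS_N$;
\item[(iii)] $\nabla\theta$ belongs to the row space of $J_N$;
\item[(iv)] along generic trajectories, every infinitesimal symmetry has
$\delta\theta=0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}See Appendix \ref{AppFixed}.\end{proof}

\begin{rem}
The ambiguity consists of $s_N$ constants and $d_N$ arbitrary functions.
Unlike the finite transformations in \cite[Section 5.1]{Ma22}, those in
\eqref{EqFinite} require no commutativity condition.
\end{rem}

\section{Application to the case study}

In the first scenario, experiment $e$ provides $\nabla x^{[e]}$, the covector
$u_0^{[e]}\nabla q+\sum_ju_j^{[e]}\nabla w_j$, and the time derivatives of the
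latter. Hence $(d_N,s_N)=(m-N,1)$ for $N\le m$, and $(d_N,s_N)=(0,0)$ for
$N>m$.

In the second scenario, one experiment leaves $x$ free, so $(d_1,s_1)=(0,1)$.
Two experiments with states $a$ and $b$ determine $a-b$ and $a^3-b^3$. These
determine $a$ and $b$ locally when $a^2\ne b^2$, so $(d_2,s_2)=(0,0)$.

\chapter{Systematic procedure for an unrestricted number of experiments}
\label{ChMain}

\section{The stopping rule and the number of experiments}

Let $n_o$ be the rank of the Jacobian of $(h,Dh,\dots,D^{n-1}h)$ with respect
to $x$. Each experiment has $n-n_o$ state directions that remain unobservable
even when the parameters are known. We discount them by setting
\[
c_N=s_N-N(n-n_o).
\]

\begin{theorem}[Main theorem]\label{ThMain}
Consider any analytic model \eqref{EqModel} with $m\ge1$.
\begin{enumerate}
\item[(a)] There is a least $N_*\ge1$ such that
$(d_{N_*+1},c_{N_*+1})=(d_{N_*},c_{N_*})$, and
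\begin{equation}\label{EqBound}
N_*\le \ell+m(n+1).
\end{equation}
\item[(b)] An analytic function $\theta(t,x^{[1]},q,w)$ is locally
identifiable from some finite number of experiments if and only if it is
locally identifiable from $N_*$ experiments. This holds if and only if
$\nabla\theta$ belongs to the row space of $J_{N_*}$.
\item[(c)] Let $n\ge1$ and $\ell\ge0$. If $m\le n+1$, there is a polynomial
model with $g=0$ in which $(q,w)$ is locally identifiable from $\ell+m(n+1)$
experiments and not from fewer. For every $m\ge1$, there is such a model with
$\ell+mn$ in place of $\ell+m(n+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}See Appendix \ref{AppMain}.\end{proof}

The proof shows that information is gained in two phases. In the first, each
experiment removes at least one arbitrary function, so this phase lasts at
most $m$ experiments. It can leave up to $\ell+mn$ removable constants,
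because the unknown initial states of these experiments enter the
reconstruction of $w$. In the second phase, each experiment removes at least
one of those constants.

\section{When $m+1$ experiments suffice}\label{SecComparison}

The models in Theorem \ref{ThMain}(c) have constant states. We now show that
some conserved quantity is always present when $N_*>m+1$. A \emph{first
integral} is an element $\varrho\in K$ with $D\varrho=0$.

Define $B_0=f_u$ and $B_{k+1}=DB_k-f_xB_k$. We call the model
\emph{accessible} if the columns of the matrices $B_k$ span $K^n$. The first
$n$ of these matrices suffice to check this.

Let $\E\subseteq\Omega_1$ be spanned by the differentials of all functions
obtained from $h^{[1]}$ by applying $D$ and the operators
$\partial/\partial u_i^{[1](j)}$ any number of times, in any order. This
codistribution describes the information available from all inputs applied at
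one initial state.

\begin{theorem}\label{ThStructure}
For any analytic model \eqref{EqModel}:
\begin{enumerate}
\item[(a)] If $N_*>m+1$, then some replica has a first integral
$\varrho(t,q,x^{[1]},\dots,x^{[N]})$ that depends on at least one $x^{[e]}$.
\item[(b)] $\E\subseteq\OBS_{m+1}$.
\item[(c)] If the model is accessible, then $N_*\le m+1$, and
$\OBS_N\cap\Omega_1=\E$ for all $N\ge m+1$.
\end{enumerate}
\end{theorem}

\begin{proof}See Appendix \ref{AppStructure}.\end{proof}

To compare this with \cite{Ma22}, consider the form used there:
\begin{equation}\label{EqAffine}
\dot X=g^0(t,X)+\sum_k f^k(t,X)u_k+\sum_j g^j(t,X)w_j,\qquad y=h(t,X).
\end{equation}
On functions independent of the known input, $D=D_0+\sum_ku_k\mathcal L_{f^k}$.
Here $D_0$ is the drift of the system extended by all the derivatives of $w$,
and $\mathcal L_{f^k}=\partial_{u_k}D$. Therefore $\E$ is spanned by the
differentials of the iterated Lie derivatives of $h$ along $D_0$ and the
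$f^k$. This is the extended observability codistribution underlying
\cite{IF22,Ma22}.

\begin{proposition}\label{PropAffine}
Near every point of a dense open set of values of $(t,X)$, an analytic system
\eqref{EqAffine} becomes an accessible model \eqref{EqModel} after a
time-dependent change of state coordinates $X\mapsto(q,x)$.
\end{proposition}

\begin{proof}See Appendix \ref{AppStructure}.\end{proof}

For analytic systems, the generic local problem of \cite{Ma22} is thus the
accessible case of ours. In that case the experiments differ only in the part
of the state that the known inputs can move. Theorem \ref{ThMain} removes this
restriction.

\section{The procedure}

\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute $n_o$ and set $N=1$.
\item Form $J_N$ and compute $s_N$, $d_N$ and $c_N$.
\item For each unlabelled component of $(x^{[1]},q,w)$, check whether deleting
its column lowers the rank of $J_N$. If it does, label the component with $N$.
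\item If $N\ge2$ and $(d_N,c_N)=(d_{N-1},c_{N-1})$, stop. Otherwise increase
$N$ by one and return to Step 2.
\end{enumerate}

Deleting a column lowers the rank exactly when the corresponding coordinate
differential lies in the row space. By Theorems \ref{ThFixed} and
\ref{ThMain}, the algorithm stops after at most $\ell+m(n+1)+1$ passes. Each
label is the least number of experiments for that component. An unlabelled
component is not locally identifiable from any finite number of experiments.

\section{Application to the case study}

In both scenarios $n_o=n=1$, so $c_N=s_N$. The first scenario is accessible,
and $\E$ contains $\nabla q$ and all the $\nabla w_j$. However,
$\nabla q\notin\OBS_m$ and $N_*=m+1$. The number $m+1$ in Theorem
\ref{ThStructure}(b) and (c) therefore cannot be lowered. In the second
scenario $N_*=2$, which is the value of \eqref{EqBound}.

\chapter{Global identifiability and universal inputs}\label{ChGlobal}

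\section{Rational models}

Suppose that $f,g,h$ are rational. Let $k_N$ be the field generated over
$\R(t)$ by the inputs and outputs of $\Sigma_N$ and all their time
derivatives. Following the algebraic definition in \cite{OPPS}, a rational
function $\theta$ of $t$, $q$, $w$ and the derivatives of $w$ is
\emph{globally identifiable from $N$ experiments} if $\theta\in k_N$. It is
then given by a rational formula in the data, valid wherever the denominators
do not vanish.

\begin{theorem}\label{ThRational}
For a rational model, if such a $\theta$ is globally identifiable from some
number of experiments, then it is globally identifiable from
$N_*+1\le\ell+m(n+1)+1$ experiments.
\end{theorem}

\begin{proof}See Appendix \ref{AppRational}.\end{proof}

\section{Universal inputs for analytic models}

The preceding results concern generic trajectories. The next one places no
such restriction on the states or on the parameters.

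A \emph{configuration} is a triple $(x_0,q_0,w)$, where $x_0,q_0$ are initial
values at $t_0$ and $w$ is smooth near $t_0$. Two configurations are
\emph{equivalent} if, for every smooth input, their outputs have the same
Taylor series at $t_0$. When both time-varying parameters are analytic, this
means that the outputs agree near $t_0$ for every analytic input.

Fix smooth nominal inputs $\bar u^{[1]},\dots,\bar u^{[N]}$ and perturb them:
\begin{equation}\label{EqRandom}
u^{[e]}(t)=\bar u^{[e]}(t)+\sum_{j\ge0}a_j^{[e]}\frac{(t-t_0)^j}{j!}.
\end{equation}
All the entries of the vectors $a_j^{[e]}$ are independent and uniformly
distributed on $[-\varepsilon,\varepsilon]$. Here $\varepsilon>0$ is any number
small enough to keep $u^{[e]}(t_0)$ in the domain of the model. These inputs
are analytic if the nominal inputs are.

Consider two families of configurations,
\begin{equation}\label{EqFamilies}
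(x_0^{[e]},q_0,w)\quad\text{and}\quad
(\tilde x_0^{[e]},\tilde q_0,\tilde w),\qquad e=1,\dots,N .
\end{equation}
We call experiment $e$ \emph{misleading} if its two configurations give the
same output near $t_0$ under $u^{[e]}$ but are not equivalent.

\begin{theorem}\label{ThUniversal}
Consider any analytic model \eqref{EqModel} with the inputs \eqref{EqRandom}.
\begin{enumerate}
\item[(a)] Fix $w$ before drawing the inputs. Almost surely, for every choice
of the other quantities in \eqref{EqFamilies}, at most $m$ experiments are
misleading.
\item[(b)] Almost surely, for every choice of all the quantities in
\eqref{EqFamilies}, at most $2m$ experiments are misleading.
\item[(c)] For each $m$, there is a polynomial model in which any $2m$ analytic
inputs are all misleading for one pair of analytic configurations. In the same
model, for any fixed $w$, any $m$ analytic inputs are all misleading for one
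pair of configurations with $\tilde w$ analytic.
\end{enumerate}
\end{theorem}

\begin{proof}See Appendix \ref{AppUniversal}.\end{proof}

\begin{rem}
Take the initial states to be independent of $e$, as in
\cite[Section 5.1]{Ma22}. Then $2m+1$ random inputs almost surely separate all
inequivalent pairs of configurations simultaneously. For a given true
configuration, $m+1$ inputs suffice. Neither number depends on $n$ or $\ell$.
\end{rem}

\section{Application to the case study}

In the second scenario, let $a,b$ be the states of two experiments. The
substitution
\[
(a,b,w)\longmapsto\bigl(-b,\,-a,\ w+(a+b)t+(a^3+b^3)t^2\bigr)
\]
preserves both outputs and changes $w$. Hence $w\notin k_2$. The data determine
$a-b$ and $a^2+ab+b^2$ rationally. A third experiment, with state $c$, adds
$a-c$ and $a^2+ac+c^2$. The difference of the two quadratics is
$(b-c)(a+b+c)$, so $a+b+c\in k_3$, and then $a,w\in k_3$. Thus the additional
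experiment in Theorem \ref{ThRational} can be necessary.

\chapter{HIV infection, Covid-19 and the genetic toggle switch}
\label{ChApplications}

The three models below have no known inputs. Chapters 6--8 of \cite{Ma22} show
that their parameters are not all identifiable from one trajectory. We keep
the same outputs and assume that two experiments share all the parameters.
Whether that assumption is appropriate depends on the application.

\begin{proposition}\label{PropApplications}
In each of the models \eqref{EqHIV}, \eqref{EqCovid} and \eqref{EqToggle}, all
the states and all the parameters are locally identifiable from two
experiments.
\end{proposition}

By Theorem \ref{ThFixed}(b), it suffices to show that every infinitesimal
symmetry of $\Sigma_2$ vanishes along generic trajectories. We do this for
each model. We use the fact that functions with nonzero Wronskian satisfy no
nontrivial linear relation with constant coefficients.

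\section{HIV infection}

Writing $\alpha$ and $k$ for the quantities denoted by $\delta$ and $N\delta$
in \cite{Ma22}, the model is
\begin{equation}\label{EqHIV}
\dot T_U=\lambda-\rho T_U-\eta T_UV,\qquad
\dot T_I=\eta T_UV-\alpha T_I,\qquad
\dot V=kT_I-cV .
\end{equation}
The time-varying parameter is $\eta$, and the outputs are $V$ and $T=T_U+T_I$.
With $\mu=(\alpha-\rho)/k$,
\[
\dot T=\lambda-\rho T-\mu(\dot V+cV).
\]
The Wronskian of $1,T,V,\dot V$ is nonzero, since its coefficient of
$\eta\ddot\eta$ is $(kT_UV)^2(\lambda-\rho T-\mu cV)$. Hence a symmetry leaves
$\lambda,\rho,\mu,c$ and $kT_I=\dot V+cV$ unchanged. Put
$\epsilon=\delta k/k$. Then $\delta T_U=-\delta T_I=\epsilon T_I$ and
$\delta\alpha=\epsilon(\alpha-\rho)$. The second equation gives
\[
\delta\eta=\epsilon\chi,\qquad
\chi=\frac{(\alpha-\rho)T_I}{T_UV}-\frac{\eta T}{T_U},
\]
which is the symmetry found in \cite{Ma22}. With two experiments,
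$\epsilon(\chi^{[1]}-\chi^{[2]})=0$. Generically $\chi^{[1]}\ne\chi^{[2]}$, so
$\epsilon=0$.

\section{The SEIAR model of Covid-19}

The model is
\begin{equation}\label{EqCovid}
\begin{gathered}
\dot S=-\beta S(I+A),\qquad \dot E=\beta S(I+A)-\gamma E,\qquad
\dot I=\gamma pE-\mu_1I,\\
\dot A=\gamma(1-p)E-\mu_2A,\qquad \dot R=\mu_1I+\mu_2A .
\end{gathered}
\end{equation}
The time-varying parameter is $\beta$, and the outputs are $I$, $A$ and
$S+E+R$. We have
\[
\dot A=-\mu_2A+\tfrac{1-p}{p}(\dot I+\mu_1I).
\]
In the Wronskian of $A,I,\dot I$, the variable $\dot\beta$ occurs only in the
entry $I^{(3)}$, whose cofactor $A\dot I-\dot AI$ is nonzero. Hence a symmetry
leaves $p,\mu_1,\mu_2$ and $\gamma E$ unchanged. Put
$\epsilon=\delta\gamma/\gamma$. Since $\dot S+\dot E=-\gamma E$, there is a
constant $a$ such that
\[
\delta E=-\epsilon E,\qquad \delta S=\epsilon E+a,\qquad \delta R=-a .
\]
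The second equation gives
\[
\frac{\delta\beta}{\beta}=-\frac aS+\epsilon\psi,\qquad
\psi=\frac{\gamma E}{\beta S(I+A)}-\frac{S+E}{S}.
\]
Equating the expressions from two experiments gives a linear relation among
$1/S^{[1]}$, $1/S^{[2]}$ and $\psi^{[1]}-\psi^{[2]}$, with coefficients
$-a^{[1]}$, $a^{[2]}$ and $\epsilon$. In their Wronskian, $\ddot\beta$ occurs
in $D^2(\psi^{[1]}-\psi^{[2]})$ and in no other entry. The cofactor of this
entry is
\[
\beta\,\frac{(I+A)^{[2]}-(I+A)^{[1]}}{S^{[1]}S^{[2]}}\ne0 .
\]
Therefore $a^{[1]}=a^{[2]}=\epsilon=0$.

\section{The genetic toggle switch}

The model is
\begin{equation}\label{EqToggle}
\dot x_1=k_{01}+\frac{k_1}{1+(x_2/W_1)^{n_1}}-x_1,\qquad
\dot x_2=k_{02}+\frac{k_2}{1+(x_1/W_2)^{n_2}}-x_2 .
\end{equation}
All the variables are positive. The time-varying parameters are $W_1,W_2$, and
the outputs are $x_1,x_2$. Put $\zeta=(x_2/W_1)^{n_1}$. For a symmetry, the
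first equation gives
\[
k_1n_1\frac{\delta W_1}{W_1}
=\frac{k_1\,\delta n_1}{n_1}\log\zeta-\delta k_{01}\,\zeta
-\frac{\delta k_{01}+\delta k_1}{\zeta}-(2\,\delta k_{01}+\delta k_1).
\]
Subtract these identities for the two experiments and put
$\omega=n_1\log W_1$. We obtain a linear relation among the functions
$a_j\exp(j\omega)$, $j=-1,0,1$. Each $a_j$ is a nonzero function of
$x_2^{[1]}$, $x_2^{[2]}$ and $n_1$, and neither $Da_j$ nor $D^2a_j$ contains
$\dot\omega$. The coefficient of $\dot\omega^3$ in the Wronskian is therefore
$2a_{-1}a_0a_1\neq0$. Hence $\delta n_1=\delta k_{01}=\delta k_1=0$, and then
$\delta W_1=0$. The second equation is treated in the same way. This completes
the proof of Proposition \ref{PropApplications}.

\chapter{Conclusion}\label{ChConclusion}

For analytic models with time-varying parameters, generic local
identifiability from an unrestricted number of experiments reduces to finitely
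many rank computations. At most $\ell+m(n+1)$ experiments are needed, and at
most $m+1$ if no replica has a state-dependent first integral. For rational
models, global identifiability of the parameters costs at most one experiment
beyond $N_*$. With random known inputs, almost surely at most $2m$ experiments
can be misleading.

The results are local in time and assume exact data. They also assume analytic
equations, whereas \cite{Ma22} works with smooth equations on regions of
constant rank. For $n\ge1$ and $m>n+1$, we have not determined the exact
worst-case number of experiments. It lies between $\ell+mn$ and $\ell+m(n+1)$.

\appendix

\chapter{Proof of Theorem \ref{ThFixed}}\label{AppFixed}

\begin{lemma}\label{LemStructure}
For every $N\ge1$:
\begin{enumerate}
\item[(i)] $\OBS_N\cap\Omega_N^0=\OBS_N^\nu\cap\Omega_N^0$.
\item[(ii)] For $k\ge-1$, the codimension of $\OBS_N\cap\Omega_N^k$ in
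$\Omega_N^k$ is $s_N+(k+1)d_N$.
\item[(iii)] There are $d_N$ components of $w$ whose differentials, together
with those of all their derivatives, are independent modulo $\OBS_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Q_{-1}=0$ and $P_0=\spn\{\nabla H\}$. For $i\ge0$, define
\[
Q_i=P_i\cap\Omega_N^{-1},\qquad P_{i+1}=P_i+\spn DQ_i .
\]
Since $D\Omega_N^{-1}\subseteq\Omega_N^0$, we have
$P_i\subseteq\OBS_N^i\cap\Omega_N^0$. The $Q_i$ increase inside a space of
dimension $\nu$, so $Q_i=Q_{i-1}$ for some $0\le i\le\nu$. For this $i$, put
$P=P_i$ and $Q=Q_i$. Then $DQ\subseteq P$.

Let $\omega_1,\dots,\omega_p$ be a basis of a complement of $Q$ in $P$. Modulo
$\Omega_N^{-1}$, we have $\omega_a\equiv\sum_bA_{ab}\nabla w_b$, where $A$ has
rank $p$. By induction on $j$,
\begin{equation}\label{EqLeading}
D^j\omega_a\equiv\sum_bA_{ab}\nabla w_b^{(j)}\pmod{\Omega_N^{j-1}} .
\end{equation}
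The space $Q+\spn\{D^j\omega_a:\ j\ge0,\ a\le p\}$ is $D$-invariant, contains
$\nabla H$ and lies in $\OBS_N$. It therefore equals $\OBS_N$. By
\eqref{EqLeading}, the terms of highest order in a combination of the
$D^j\omega_a$ cannot cancel. Thus
\[
\OBS_N\cap\Omega_N^k=Q\oplus\spn\{D^j\omega_a:\ j\le k,\ a\le p\},
\]
and this space has dimension $\dim Q+(k+1)p$.

For $k=0$ it is $P$, which proves (i). It follows that $\dim Q=r-r'$ and
$\dim P=r-r''$. Hence $s_N=\nu-\dim Q$ and $d_N=m-p$, which proves (ii). For
(iii), choose $p$ independent columns of $A$, take the other $m-p$ components
of $w$, and use \eqref{EqLeading} again.
\end{proof}

\section*{Part (a)}

Substitute the true input $\mathbf u(t)$ into all the functions, and let
$\mathbf y(t)$ be the true output. All the sets below are germs at the point
given by the true trajectory at $t_0$. For $k=\nu,\nu+1$, put
\[
M_k=\{(t,z,w,\dots,w^{(k)}):\ D^jH=\mathbf y^{(j)}(t),\ 0\le j\le k\}.
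\]
The matrix $J_N^k$ has constant rank near this point. Choose defining
functions that correspond to a maximal independent set of its rows. By the
constant rank theorem, the other defining functions are functions of the
chosen ones and of $t$. They all vanish on the true trajectory for every $t$,
so they vanish wherever the chosen ones do. Hence $M_k$ is a manifold on which
$t$ is a submersion. Its tangent space is the common kernel of the full
differentials of the defining functions.

By regularity and Lemma \ref{LemStructure}, the projections of $M_k$ to the
variables $(t,z,w)$ and $(t,z)$ have constant ranks $1+s_N+d_N$ and $1+s_N$,
for both values of $k$. Their images are germs of manifolds. The images of
$M_{\nu+1}$ are contained in those of $M_\nu$ and have the same dimensions, so
they coincide. Call them $\mathcal R$ and $\mathcal Z$, respectively. The
projection $\mathcal R\to\mathcal Z$ is a submersion.

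Every point of $\mathcal R$ lifts to $M_{\nu+1}$. At such a lift, the vector
$(1,F,\dot w,\dots,w^{(\nu+1)})$ annihilates the defining functions of
$M_\nu$, so it is tangent to $M_\nu$. Its projection $(1,F)$ is therefore
tangent to $\mathcal Z$.

Choose components $\zeta$ of $z$ and $v$ of $w$ such that $(t,\zeta)$ is a
chart of $\mathcal Z$ and $(t,\zeta,v)$ is a chart of $\mathcal R$. Then
$\mathcal R$ is given by $z=Z(t,\zeta)$ and $w=W(t,\zeta,v)$. The tangency
just proved reads $Z_t+Z_\zeta F^\zeta=F$ on $\mathcal R$. Hence every
solution of \eqref{EqFinite} is a trajectory. Its output is $\mathbf y(t)$,
because $H=\mathbf y(t)$ on $\mathcal R$.

Conversely, the $\nu$-jet of a close indistinguishable trajectory lies in
$M_\nu$ for $t$ near $t_0$. The trajectory thus lies in $\mathcal R$, and it
satisfies \eqref{EqFinite} with its own components $\zeta$ and $v$.

\section*{Part (b)}

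Lemma \ref{LemStructure}(i) shows that (ii) and (iii) are equivalent.

Assume (iii). Appending the row $\nabla\theta$ does not increase the generic
rank of $J_N$. Therefore $\nabla\theta$ vanishes on $\ker J_N$ at every
regular jet. It follows that $\theta$ is constant on each time slice of
$M_\nu$, which gives (i). Differentiating the output equation of an
infinitesimal symmetry gives
$(\delta z,\delta w,\dots,\delta w^{(\nu)})\in\ker J_N$, which gives (iv).

Assume that (iii) fails. On a dense open set of regular jets, $\nabla\theta$
is nonzero on some vector tangent to the slice of $\mathcal R$ at $t_0$. Let
$(\zeta_1,v_1)$ be this vector in the above chart. In \eqref{EqFinite}, add
$\tau\zeta_1$ to the true $\zeta(t_0)$ and $\tau v_1$ to the true $v(t)$. This
gives a family of indistinguishable trajectories, smooth in $(t,\tau)$, with
$\partial_\tau\theta\ne0$ at $(t_0,0)$. So (i) fails. The derivative of the
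family at $\tau=0$ is an infinitesimal symmetry, so (iv) fails too. \qed

\chapter{Proof of Theorem \ref{ThMain}}\label{AppMain}

\section*{Parts (a) and (b)}

Define
\[
\Y_e=\spn\{\nabla D^jh^{[e]}:\ j\ge0\},\qquad
\Sh_e=\Y_e\cap\Omega_0,\qquad \I_N=\OBS_N\cap\Omega_0 .
\]
These spaces are $D$-invariant. We put $\OBS_0=\I_0=0$, $d_0=m$ and
$c_0=s_0=\ell$. In the sum $\OBS_N=\Y_1+\dots+\Y_N$, only $\Y_e$ involves
$\nabla x^{[e]}$. Hence, for $N\ge1$,
\begin{equation}\label{EqSum}
\I_N=\Sh_1+\dots+\Sh_N,\qquad \OBS_N\cap\Omega_1=\Y_1+\I_N .
\end{equation}

\paragraph{Step 1: the meaning of $d_N$ and $c_N$.}
The operator $D$ acts on the $n$-dimensional space $\Omega_1/\Omega_0$. The
images of the spaces $\OBS_1^k$ in this quotient increase strictly until they
become stationary. So the image of $\Y_1$ has dimension $n_o$ and is reached
by $k=n-1$.

Let $k\ge n$. The image of $\OBS_N\cap\Omega_N^k$ in $\Omega_N/\Omega_0$ then
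has dimension $Nn_o$, and the kernel of this projection is
$\I_N\cap\Omega_0^k$. By Lemma \ref{LemStructure}(ii),
\begin{equation}\label{EqPolynomial}
\dim\bigl(\Omega_0^k/(\I_N\cap\Omega_0^k)\bigr)=c_N+(k+1)d_N .
\end{equation}
By Lemma \ref{LemStructure}(iii), the left side is at least $(k+1)d_N$. Hence
\begin{equation}\label{EqRange}
0\le c_N\le s_N\le\ell+Nn .
\end{equation}
For $M\ge N$, subtract the two instances of \eqref{EqPolynomial} and let
$k\to\infty$. We obtain $d_M\le d_N$ and
\begin{equation}\label{EqQuotient}
\dim(\I_M/\I_N)=
\begin{cases}
\infty,& d_M<d_N,\\
c_N-c_M,& d_M=d_N .
\end{cases}
\end{equation}
In particular, $\I_{N+1}=\I_N$ if and only if
$(d_{N+1},c_{N+1})=(d_N,c_N)$.

\paragraph{Step 2: permuting the experiments.}
A permutation of finitely many experiments induces an automorphism of $K$ and
a semilinear bijection of the covectors. It commutes with $D$ and preserves
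dimensions. For $e>N$, exchanging $e$ and $N+1$ preserves $\I_N$ and exchanges
$\Sh_e$ and $\Sh_{N+1}$. Thus
\[
\dim\bigl((\I_N+\Sh_e)/\I_N\bigr)=\dim(\I_{N+1}/\I_N)\qquad(e>N).
\]
Together with \eqref{EqSum} and \eqref{EqQuotient}, this has two consequences.
\begin{enumerate}
\item If $d_{N+1}=d_N$, then $\I_M/\I_N$ is finite-dimensional, and so
$d_M=d_N$, for all $M\ge N$.
\item If $\I_{N+1}=\I_N$, then $\I_M=\I_N$ for all $M\ge N$.
\end{enumerate}

\paragraph{Step 3: the two phases.}
Let $N_0\ge0$ be the least integer with $d_{N_0+1}=d_{N_0}$. Since $d_0=m$ and
$d_N\ge0$, we have $N_0\le m$. From $N_0$ onward, $d_N$ is constant, and $c_N$
decreases strictly until $\I_{N+1}=\I_N$. By \eqref{EqRange}, this equality
occurs for some
\[
N\le N_0+c_{N_0}\le\ell+N_0(n+1)\le\ell+m(n+1).
\]
It then holds for all larger $N$. Since $\ell+m(n+1)\ge1$, this proves (a).

For $N\ge N_*$, we have $\I_N=\I_{N_*}$. By \eqref{EqSum},
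$\OBS_N\cap\Omega_1=\OBS_{N_*}\cap\Omega_1$. Part (b) now follows from Theorem
\ref{ThFixed}(b).

\section*{Part (c)}

Suppose first that $m\le n+1$. In this section $x_0$ denotes the constant $1$.
Put $v_j=w_{j+1}$ for $0\le j<m$, and $v_j=t^j$ for $m\le j\le n+1$. Consider
the model $\dot x=0$, $\dot q=0$,
\[
y=\sum_{j=0}^nx_jv_j+\varphi(x,q)\,v_{n+1},\qquad
\varphi(x,q)=\sum_{j=1}^nx_j^3+\sum_{k=1}^{\ell}q_kx_1^{k+3}.
\]
Along generic trajectories, $v_1,\dots,v_{n+1}$ have nonzero Wronskian. An
infinitesimal symmetry has constant $\delta q$ and $\delta x^{[e]}$, and its
output equations are
\begin{equation}\label{EqVariation}
\sum_{i=0}^{m-1}x_i^{[e]}\,\delta w_{i+1}
+\sum_{j=1}^n\delta x_j^{[e]}\,v_j+\delta\varphi^{[e]}\,v_{n+1}=0,
\qquad e=1,\dots,N .
\end{equation}
For constants $a_{ji}$, with $1\le j\le n+1$ and $0\le i<m$, consider
\begin{equation}\label{EqAnsatz}
\delta w_{i+1}=-\sum_{j=1}^{n+1}a_{ji}v_j,\qquad
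\delta x_j^{[e]}=\sum_{i=0}^{m-1}a_{ji}x_i^{[e]}\quad(1\le j\le n).
\end{equation}
These satisfy \eqref{EqVariation} exactly when
\begin{equation}\label{EqConstraint}
\sum_{i=0}^{m-1}a_{n+1,i}\,x_i
-\sum_{j=1}^n\sum_{i=0}^{m-1}a_{ji}\,x_i\,\varphi_{x_j}
-\sum_{k=1}^{\ell}\delta q_k\,x_1^{k+3}=0
\end{equation}
holds at $x=x^{[1]},\dots,x^{[N]}$. This is a system of $N$ homogeneous linear
equations in the $\bar N=\ell+m(n+1)$ unknowns $(a,\delta q)$.

If $N<\bar N$, the system has a nonzero solution. The resulting symmetry has
$(\delta q,\delta w)\not\equiv0$, because $v_1,\dots,v_{n+1}$ are linearly
independent. By Theorem \ref{ThFixed}(b), some parameter is not locally
identifiable.

Let $N=\bar N$, and take any symmetry. The matrix $(x_i^{[e]})$, with
$e\le m$ and $i<m$, is generically invertible. The first $m$ equations
\eqref{EqVariation} therefore force $\delta w$ to have the form in
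\eqref{EqAnsatz}. Comparing the coefficients of $v_1,\dots,v_{n+1}$ in all $N$
equations gives the rest of \eqref{EqAnsatz}, and \eqref{EqConstraint}.

At $q=0$, the coefficients of the unknowns in \eqref{EqConstraint} are nonzero
multiples of the monomials $x_i$, $x_ix_j^2$ and $x_1^{k+3}$. These $\bar N$
monomials are distinct, so their values at suitable $\bar N$ points form an
invertible matrix. The determinant of the system is thus a nonzero polynomial
in $(q,x^{[1]},\dots,x^{[\bar N]})$. Generically $(a,\delta q)=0$, and all the
parameters are locally identifiable.

For arbitrary $m$, take the constant state $(\sigma,x_1,\dots,x_{n-1})$ and
the two outputs $\sigma$ and
\[
\sum_{i=0}^{m-1}\sigma^iw_{i+1}+\sum_{j=1}^{n-1}x_jt^j+
\Bigl(\sum_{j=1}^{n-1}x_j^3+\sum_{k=1}^{\ell}q_k\sigma^{m-1+k}\Bigr)t^n .
\]
Every symmetry has $\delta\sigma^{[e]}=0$. The preceding argument applies with
\[
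\delta w_{i+1}=-\sum_{j=1}^{n}a_{ji}t^j,\qquad
\delta x_j^{[e]}=\sum_{i=0}^{m-1}a_{ji}(\sigma^{[e]})^i\quad(1\le j<n).
\]
There is again one constraint per experiment, now on $\ell+mn$ unknowns. Its
coefficients are nonzero multiples of the distinct monomials $\sigma^i$,
$\sigma^ix_j^2$ and $\sigma^{m-1+k}$. So exactly $\ell+mn$ experiments are
needed. \qed

\chapter{Proofs of Theorem \ref{ThStructure} and Proposition \ref{PropAffine}}
\label{AppStructure}

We keep the notation of Appendix \ref{AppMain}, including $N_0\le m$.

\section*{Part (a)}

The first integral will be a cross-ratio, as in the classical superposition
rule for the Riccati equation.

The space $V=\I_{N_*}/\I_{N_0}$ is finite-dimensional, and $D$ acts on it. For
$e>N_0$, let $V_e$ be the image of $\Sh_e$ in $V$. These subspaces are
$D$-invariant. Permutations of the indices greater than $N_0$ permute them, so
they have a common dimension $p$. They are not all equal, since otherwise
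$N_*\le N_0+1\le m+1$.

Choose a generator $\omega_e$ of the line
$\bigwedge^pV_e\subseteq\bigwedge^pV$. Extend $D$ to the exterior power by the
Leibniz rule. Then $D\omega_e=\lambda_e\omega_e$ for some $\lambda_e\in K$.
Distinct subspaces give distinct lines, so the $\omega_e$ span a space of
dimension $k\ge2$. Some $k$ of them are independent. By permuting the indices,
\emph{any} $k$ of them are independent.

Fix distinct indices $e_1,\dots,e_k>N_0$. For every other $e>N_0$, write
\[
\omega_e=\sum_{i=1}^ka_{ei}\,\omega_{e_i}.
\]
No $a_{ei}$ vanishes, because any $k$ of the vectors are independent. Applying
$D$ gives $Da_{ei}=(\lambda_e-\lambda_{e_i})a_{ei}$. Thus
$b_e=a_{e1}/a_{e2}$ satisfies $Db_e=(\lambda_{e_2}-\lambda_{e_1})b_e$, and
\[
\varrho_{ee'}=b_e/b_{e'}\qquad(e\ne e')
\]
is a first integral.

A first integral depends on no variable $w_i^{(j)}$ or $u_i^{[e](j)}$. Indeed,
suppose that $j$ is the highest order in which such a signal occurs. Then its
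derivative of order $j+1$ occurs in $D\varrho$ with a nonzero coefficient.

It remains to show that some $\varrho_{ee'}$ depends on a state. Suppose not.
Then each $\varrho_{ee'}$ is a function of $(t,q)$, so it is fixed by all
permutations. On the other hand, $\varrho_{ee'}$ is unchanged when the
generators are rescaled. Hence a permutation $\pi$ that fixes
$1,\dots,N_0,e_1,\dots,e_k$ sends it to $\varrho_{\pi(e)\pi(e')}$. All the
$\varrho_{ee'}$ are therefore equal. The identity
$\varrho_{ee'}\varrho_{e'e''}=\varrho_{ee''}$ shows that they equal $1$.

So all the $b_e$ coincide, and infinitely many $\omega_e$ lie in one
hyperplane of their $k$-dimensional span. This contradicts the independence of
any $k$ of them. \qed

\section*{A lemma on invariant subspaces}

\begin{lemma}\label{LemTop}
Let $v$ be a list of components of the known inputs or of $w$. Let $V$ be a
$K$-vector space on which $D$ acts additively and by the Leibniz rule. Suppose
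that $V$ has a basis in which the matrix of $D$ involves no $v^{(j)}$ with
$j\ge1$. Then every finite-dimensional $D$-invariant subspace has a basis whose
coordinates involve no $v^{(j)}$ with $j\ge0$.
\end{lemma}

\begin{proof}
Write the reduced echelon basis of the subspace as the rows of a matrix $C$,
which has finitely many nonzero columns. Let $A$ be the matrix of $D$.
Invariance means that $DC+CA=\Lambda C$ for some square matrix $\Lambda$. On
the pivot columns, $C$ is the identity and $DC=0$. So $\Lambda$ is a submatrix
of $CA$.

Suppose that $v$ occurs in $C$, with highest order $j\ge0$. Then
$DC=\Lambda C-CA$ does not involve $v^{(j+1)}$. But
$\partial(DC)/\partial v^{(j+1)}=\partial C/\partial v^{(j)}\ne0$, a
contradiction.
\end{proof}

\section*{Part (b)}

Put $e=N_0+1$ and $v=u^{[e]}$. Let $K'\subseteq K$ consist of the functions
independent of $v$ and of its derivatives. The space $\OBS_{N_0}$ is spanned
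by covectors with coefficients in $K'$. Hence $V=\Omega_e/\OBS_{N_0}$ has a
basis of coordinate differentials in which every coordinate differential has
coordinates in $K'$. Since $f$ contains no derivative of $u$, this basis
satisfies the hypothesis of Lemma \ref{LemTop}.

The subspace $\OBS_e/\OBS_{N_0}$ is $D$-invariant. It is finite-dimensional,
because $\Y_e/\Sh_e$ and $\I_e/\I_{N_0}$ are. By the lemma, $\OBS_e$ is
spanned by covectors with coefficients in $K'$. It is therefore invariant
under all the operators $\partial/\partial u_i^{[e](j)}$.

Exchanging experiments $1$ and $e$ shows that $\OBS_e$ is also invariant under
all the $\partial/\partial u_i^{[1](j)}$. These operators and $D$ commute with
$\nabla$, and $\nabla h^{[1]}\in\OBS_e$. Thus
\begin{equation}\label{EqInclusion}
\E\subseteq\OBS_{N_0+1}\subseteq\OBS_{m+1},
\end{equation}
as claimed. \qed

\section*{Part (c)}

Put $\mathcal C=\E\cap\Omega_0$. This space is invariant under $D$ and under
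the $\partial/\partial u_i^{[1](j)}$. It is also invariant under partial
derivatives with respect to the variables of the other experiments, because
the generators of $\E$ do not involve them.

The matrix of $D$ on $\Omega_0$ depends only on $(t,q,w)$. Hence, dropping the
superscript $[1]$, the following identities hold for operators on $\Omega_0$:
\[
[\partial_{u_i},D]=f_{u_i}\cdot\partial_x,\qquad
[D,\,b\cdot\partial_x]=(Db-f_xb)\cdot\partial_x\quad(b\in K^n).
\]
So $\mathcal C$ is invariant under $b\cdot\partial_x$ for every column $b$ of
every $B_k$. By accessibility, it is invariant under each
$\partial/\partial x_i^{[1]}$.

Take the reduced echelon basis of $\mathcal C\cap\Omega_0^k$. Differentiate one
of its vectors with respect to a state or input variable of any experiment.
The result lies in the same space and has zero pivot coordinates, so it
vanishes. The basis therefore depends only on $t$ and the shared unknowns.
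Consequently, $\mathcal C$ is invariant under permutations of the experiments.

Since $\Y_1\subseteq\E$, the space $\mathcal C$ contains $\Sh_1$, and hence
every $\Sh_e$. By \eqref{EqInclusion}, for all $N$,
\[
\I_N\subseteq\mathcal C\subseteq\I_{N_0+1}.
\]
This gives $N_*\le N_0+1\le m+1$. Moreover, \eqref{EqSum} gives
$\OBS_N\cap\Omega_1=\Y_1+\I_N\subseteq\E$. For $N\ge m+1$, the reverse
inclusion is part (b). \qed

\section*{Proposition \ref{PropAffine}}

We use the standard local decomposition of a control system \cite{Is95}.
Consider the Lie algebra generated by $\partial_t+g^0$, the $f^k$ and the
$g^j$. Let $\Delta$ be the distribution spanned by the ideal that the $f^k$
generate in it. This distribution annihilates $t$, is involutive, and is
invariant under all the generators. It has constant rank on a dense open set.

Near a point of that set, the Frobenius theorem gives coordinates $(t,q,x)$ in
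which $\Delta=\spn\{\partial_x\}$. The $q$-components of the $f^k$ vanish. By
invariance, the $q$-components of the other generators do not depend on $x$.
So the system has the form \eqref{EqModel}.

Let $\mathcal B\subseteq K^n$ be the span of the columns of all the $B_k$. It
is invariant under $b\mapsto Db-f_xb$. Apply Lemma \ref{LemTop} to this action
with $v=(u,w)$. We obtain a basis of $\mathcal B$ consisting of vectors
$b(t,q,x)$. For each of them,
\[
Db-f_xb=[\partial_t+g^0,b]+\sum_ku_k[f^k,b]+\sum_jw_j[g^j,b]\in\mathcal B .
\]
Since the basis does not depend on $(u,w)$, each bracket belongs to
$\mathcal B$ separately. Also $f^k\in\mathcal B$. Hence $\mathcal B$ contains
the ideal that spans $\Delta$, and $\mathcal B=K^n$. \qed

\chapter{Proof of Theorem \ref{ThRational}}\label{AppRational}

We adapt the field-of-definition argument of \cite[Section 5]{OPPS}. Theorem
\ref{ThMain} replaces their assumption of finite transcendence degree.

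Let $L=\R(t,q,w,\dot w,\dots)$. Enumerate as $\mu_1=1,\mu_2,\dots$ the
monomials in the inputs and outputs of one experiment and in their
derivatives. Call $i$ \emph{free} if $\mu_i$ is not an $L$-linear combination
of the preceding monomials. Every other index gives a unique relation
\begin{equation}\label{EqRelations}
\mu_i^{[e]}=\sum_{j<i,\ j\text{ free}}\gamma_{ij}\,\mu_j^{[e]},
\qquad \gamma_{ij}\in L,
\end{equation}
whose coefficients do not depend on $e$. Let $C$ be the field generated by all
the $\gamma_{ij}$ over $\R(t)$.

Let $L_e'$ be generated by $L$ and the state and input variables of all the
experiments other than $e$. The variables of experiment $e$ are independent
indeterminates over the algebraic closure $\overline{L_e'}$. Clearing
denominators and comparing coefficients therefore shows the following.

\medskip\noindent
$(*)$\quad The free monomials $\mu_j^{[e]}$ are linearly independent over
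$\overline{L_e'}$.

\paragraph{Step 1: $C$ is algebraic over $k_{N_*}$.}
Fix a relation \eqref{EqRelations}, and let $M$ be the number of free indices
$j<i$. The square matrix $(\mu_j^{[e]})$, with these $j$ and $e\le M$, is
invertible. This follows by induction on its size, by expanding along the last
row and using $(*)$. Cramer's rule gives $\gamma_{ij}\in k_M$. Hence
\[
\nabla\gamma_{ij}\in\OBS_M\cap\Omega_0=\I_M\subseteq\I_{N_*}
\subseteq\OBS_{N_*}.
\]
Apply the Jacobian criterion for algebraic dependence, over the field
generated by $t$ and the input variables of $\Sigma_{N_*}$. It shows that
$\gamma_{ij}$ is algebraic over $k_{N_*}$.

\paragraph{Step 2: $C\subseteq k_{N_*+1}$.}
Put $e=N_*+1$. Let $\sigma$ be an automorphism of $\overline{k_e}$ over $k_e$.
Applying it to \eqref{EqRelations} and subtracting gives
\[
\sum_j(\sigma\gamma_{ij}-\gamma_{ij})\,\mu_j^{[e]}=0 .
\]
The coefficients are algebraic over $k_{N_*}\subseteq L_e'$, so they vanish by
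$(*)$. Thus every such $\sigma$ fixes $\gamma_{ij}$. In characteristic zero,
this means that $\gamma_{ij}\in k_e$.

\paragraph{Step 3: $L\cap k_M\subseteq C$ for every $M$.}
Let $\theta=P/Q\in L$, where $P$ and $Q\ne0$ are polynomials over $\R(t)$ in
the data of $M$ experiments. Using \eqref{EqRelations}, write
$P=\sum_\pi P_\pi\pi$ and $Q=\sum_\pi Q_\pi\pi$ with $P_\pi,Q_\pi\in C$. Here
$\pi$ runs over the products of one free monomial from each experiment. By
$(*)$ and induction on $M$, these products are linearly independent over $L$.
Hence $P_\pi=\theta Q_\pi$ for every $\pi$. Some $Q_\pi$ is nonzero, so
$\theta\in C$.

\medskip
Steps 2 and 3 prove the theorem. \qed

\chapter{Proof of Theorem \ref{ThUniversal}}\label{AppUniversal}

\section*{Parts (a) and (b)}

For (a), substitute the given function $w(t)$, and put $v=\tilde w$ and $k=m$.
For (b), put $v=(w,\tilde w)$ and $k=2m$. Two copies of the model, driven by
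the same input, form a system with state
$\xi=(x,q,\tilde x,\tilde q)\in\R^{n'}$, where $n'=2(n+\ell)$. Its unknown
signal is $v\in\R^k$. Let $G$ be the difference of the two outputs, and let
$D$ now denote the total derivative of this system.

Let $\mathcal G$ consist of the components of the $D^jG$ and all their
repeated partial derivatives with respect to the input variables $u_i^{(a)}$.
This is a countable family. Its members are smooth, and they are analytic in
the input variables.

Suppose that a set $A$ of $k+1$ experiments is misleading for some choice in
\eqref{EqFamilies}. We show that the random coefficients then lie in one of
countably many null sets, which do not depend on that choice.

\paragraph{Step 1: each misleading experiment constrains its input.}
Let $e\in A$. Since its configurations are not equivalent, some component
$\Psi_0$ of some $D^jG$, evaluated at their initial data, is a nonzero
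analytic function of the input variables. The domain of these variables is
connected. So some partial derivative of this function is nonzero at the jet
of $u^{[e]}$ at $t_0$.

We thus have a chain $\Psi_0,\dots,\Psi_p$ in $\mathcal G$, in which each term
is a first partial derivative of the preceding one. Along experiment $e$, the
first term vanishes near $t_0$ and the last is nonzero at $t_0$. Choose an
open interval $T$ on which, for every $e\in A$, the first term of the chain
vanishes and the last has no zero.

Treat the experiments of $A$ one after another. For experiment $e$, let
$\Phi_e$ be the last term of its chain that vanishes identically on the
current $T$. Some $\partial\Phi_e/\partial u_i^{(j)}$ does not vanish
identically on $T$ along that experiment. Choose such a pair $(i_e,j_e)$ with
$j_e$ maximal, and shrink $T$ so that this derivative has no zero. All the
properties obtained earlier persist on the smaller interval, which need not
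contain $t_0$.

At the end, for all $e\in A$, the following hold on $T$ along experiment $e$:
\begin{equation}\label{EqSingular}
\Phi_e=0,\qquad
\frac{\partial\Phi_e}{\partial u_{i_e}^{(j_e)}}\ne0,\qquad
\frac{\partial\Phi_e}{\partial u_{i_e}^{(a)}}=0\quad(a>j_e).
\end{equation}

\paragraph{Step 2: the differentiated constraints are independent.}
For $a\ge1$, we have
\[
\frac{\partial}{\partial u_i^{(a)}}\,D
=D\,\frac{\partial}{\partial u_i^{(a)}}+\frac{\partial}{\partial u_i^{(a-1)}} .
\]
By \eqref{EqSingular} and induction on $b\ge0$, the following hold on $T$
along experiment $e$:
\[
D^b\Phi_e=0,\qquad
\frac{\partial D^b\Phi_e}{\partial u_{i_e}^{(j_e+b)}}
=\frac{\partial\Phi_e}{\partial u_{i_e}^{(j_e)}},\qquad
\frac{\partial D^b\Phi_e}{\partial u_{i_e}^{(a)}}=0\quad(a>j_e+b).
\]
Different experiments have different input variables. Hence, for every $B$,
the $(k+1)(B+1)$ functions $D^b\Phi_e$, with $e\in A$ and $0\le b\le B$, have
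independent differentials at the points of the trajectory over $T$. Indeed,
their Jacobian contains a triangular block with nonzero diagonal.

\paragraph{Step 3: counting dimensions.}
Let $s\ge0$ bound the orders of the derivatives of $u$ and $v$ that occur in
the $\Phi_e$. Put
\[
B=(k+1)n'+ks+1,\qquad R=B+s,\qquad \Lambda=(k+1)m_u(R+1).
\]
Consider the space with coordinates $t$, the states $\xi^{[e]}$, and the
derivatives of orders $0,\dots,R$ of $v$ and of the $u^{[e]}$, for $e\in A$.
Let $\mathcal M$ be the set on which the functions of Step 2 vanish and have
independent differentials. If nonempty, it is a manifold of dimension
\[
1+(k+1)n'+k(R+1)+\Lambda-(k+1)(B+1)=\Lambda-1 .
\]
Our trajectory passes through $\mathcal M$.

Consider the event that, at some time, the input jets coincide with those of a
point of $\mathcal M$ with the same time coordinate. This event is a
$\sigma$-compact subset of the space of coefficients, so it is measurable. Fix
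all the random coefficients except the $\Lambda$ entries of the $a_j^{[e]}$
with $e\in A$ and $j\le R$. A polynomial of degree at most $R$ is determined
by its $R$-jet at any time. So these $\Lambda$ entries are smooth functions of
$t$ and of the input jets at $t$.

On the event in question, the entries therefore lie in a smooth image of
$\mathcal M$ in $\R^\Lambda$. This image has measure zero. By Fubini's
theorem, the event has probability zero. There are only countably many choices
of $A$, of the $\Phi_e$ and of $s$. This proves (a) and (b).

\section*{Part (c)}

Let $u\in\R^{2m+1}$, and let the constant parameter $q$ consist of vectors
$p_0,\dots,p_m\in\R^{2m+1}$. Consider
\[
\dot x=\Bigl\langle u,\ p_0+\sum_{j=1}^mw_jp_j\Bigr\rangle,\qquad y=x .
\]
All the configurations below have $x(t_0)=0$.

Given $2m$ analytic inputs, the equations $\langle u^{[e]},\gamma\rangle=0$
have a nonzero solution $\gamma(t)$ that is meromorphic at $t_0$. Divide it by
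a component of least order at $t_0$. After relabelling the standard basis
$\mathbf e_0,\dots,\mathbf e_{2m}$, we obtain
\[
\gamma=\mathbf e_0+\sum_{j=1}^{2m}\gamma_j(t)\,\mathbf e_j
\]
with analytic $\gamma_j$. For $1\le j\le m$, choose
\[
p_0=\mathbf e_0,\quad p_j=\mathbf e_j,\quad w_j=\gamma_j,\qquad
\tilde p_0=0,\quad \tilde p_j=\mathbf e_{m+j},\quad
\tilde w_j=-\gamma_{m+j}.
\]
The difference of the two outputs has derivative $\langle u,\gamma\rangle$. It
vanishes for all the given inputs, but not for the constant input
$\mathbf e_0$. So all $2m$ experiments are misleading.

Given $m$ analytic inputs and any $w$, choose $\gamma$ in the same way but
supported on $m+1$ coordinates. Take all the $p_j$ equal to zero. Take
$\tilde p_0=\mathbf e_0$, and $\tilde p_j=\mathbf e_j$, $\tilde w_j=\gamma_j$
for $1\le j\le m$. Then all $m$ experiments are misleading. \qed

\end{document}
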